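\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[bookmarks=false]{hyperref}
\usepackage{cite}
\usepackage[boxruled]{algorithm2e}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\prox}{{\rm prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Complexity of sampling proximal points and finding small subgradients of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davis and Drusvyatskiy \cite{DD} showed how to get close to a proximal point of a stochastic convex problem, and thereby close to a point with a small subgradient. We show that when the sampled losses are observed in full, one can output the proximal point itself. Its center is perturbed by Gaussian noise, and the error is measured in total variation. We determine the sample complexity of this task up to one logarithmic factor, for arbitrary convex constraints. It depends on the Gaussian width of the subgradients of a single loss, and not on the dimension. For unconstrained problems we then obtain dimension-free bounds for finding a true $\varepsilon$-subgradient: $O(\varepsilon^{-3})$ samples whenever the width is bounded, and the nearly optimal $O(\varepsilon^{-2}\log \varepsilon^{-1})$ for losses that are Lipschitz in a Hilbert--Schmidt sense.
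\end{abstract}

\section{Introduction}
The size of the gradient is a natural measure of progress in smooth convex optimization. With stochastic gradients, the recursive regularization method of Allen-Zhu \cite{AZ} brings it below $\varepsilon$ in $\widetilde O(\varepsilon^{-2})$ steps. Nothing of the kind is possible without smoothness, since no finite number of subgradient queries guarantees a point with a small subgradient \cite{KS}. Davis and Drusvyatskiy \cite{DD} recovered the rate $\widetilde O(\varepsilon^{-2})$ by weakening the goal.

To describe their result, consider the problem
\begin{equation}\label{eqn:problem}
\min_{x\in\cX}~g(x):=\EE_\xi[f_\xi(x)],
\end{equation}
where the losses $f_\xi\colon\R^d\to\R$ are convex and $L$-Lipschitz, and $\cX$ is a closed convex set containing the origin. Let $\iota_\cX$ be the indicator function of $\cX$ and put $\varphi=g+\iota_\cX$. The proximal point $\hat x=\prox_{\lambda\varphi}(x)$ is the minimizer of $\varphi+\frac1{2\lambda}\|\cdot-x\|^2$. It satisfies
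\begin{equation}\label{eqn:incl}
\lambda^{-1}(x-\hat x)\in\partial\varphi(\hat x),
\end{equation}
and the left side is the gradient of the Moreau envelope at $x$. The method of \cite{DD} makes this vector small. The point $\hat x$ is then nearly stationary, but the method returns $x$. The difference matters when the subgradient is the quantity of interest. In quantile regression, for example, it measures the error in coverage, and a point arbitrarily close to $\hat x$ may cover badly \cite{ADS1}.

In such statistical problems a sample reveals the entire loss $f_\xi$, so the impossibility result for subgradient oracles does not apply. There is a different obstacle: empirical subdifferentials converge graphically \cite{DD2} but not uniformly \cite{TR}, and an empirical minimizer may be far from stationary at every sample size \cite{ADS1}. For smooth objectives, Foster et al.\ \cite{Foster} obtained a sample complexity that is polylogarithmic in the smoothness constant. For nonsmooth ones, the best bound we know is due to Areces, Duchi, and Sommers \cite{ADS2}. They showed that a randomly tilted empirical minimizer satisfies $\EE\,\dist(0;\partial\varphi(x))\le\varepsilon$ after $O(dL^2/\varepsilon^2)$ samples. They also proved that some dependence on $d$ is unavoidable for general Lipschitz losses. Thus the guarantee of \cite{DD} is free of the dimension but concerns a point we cannot see, while that of \cite{ADS2} concerns the output but pays for the dimension.

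In this paper we show that the unseen point can be produced. Although $\varphi$ is unknown, finitely many samples suffice to generate a point whose law is within total variation $\delta$ of the law of
\begin{equation}\label{eqn:target}
\prox_{\lambda\varphi}(x_0+\lambda v),\qquad v\sim \sN(0,\sigma^2I).
\end{equation}
Closeness in total variation, unlike closeness in norm, preserves statements about subgradients. The cost is governed by a bound $W$ on the Gaussian width of the set of subgradients of \emph{one} loss. One may always take $W=L\sqrt d$. If each loss depends on $r$ linear functionals, one may take $W=L\sqrt r$, and if each is a maximum of $k$ affine functions, $W=L\sqrt{2\log 2k}$. The functionals and the affine pieces may vary freely from sample to sample. Our results are the following.
\begin{enumerate}
\item The complexity of sampling \eqref{eqn:target} is $\widetilde\Theta\left(L^2/\sigma^2+W/\sigma\right)$. The upper bound holds for every $\cX$, $x_0$, and $\lambda$ (Corollary~\ref{cor:iso} and Theorem~\ref{thm:lower}).
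\item When $\cX=\R^d$, a point with $\EE\,\dist(0;\partial\varphi(x))\le\varepsilon$ can be found from $O(LW^2/\varepsilon^3)$ samples by solving one convex program (Theorem~\ref{thm:width}). For multiclass and structured hinge losses, this bound is logarithmic in the number of labels.
\item Suppose $|f_\xi(x)-f_\xi(y)|\le\|A_\xi(x-y)\|$ for observed matrices with $\|A_\xi\|_F\le M$, and $\cX$ is $\R^d$ or a ball. Then $O\big(\frac{M^2}{\varepsilon^2}\log\frac M\varepsilon\big)$ samples suffice, which is optimal up to the logarithm (Theorem~\ref{thm:main}). Losses that depend on $r$ linear functionals have $M^2=rL^2$.
\end{enumerate}
None of these sample sizes involves the dimension, the diameter of $\cX$, or a smoothing parameter. The third result attains the rate of \cite{DD} for true stationarity. The first and third results concern sample complexity only: the sampler is given by an explicit formula, but we do not claim that it runs in polynomial time.

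The idea is to regard the law of a tilted minimizer as a function of the objective. This function turns out to be entire. We expand it around the objective that contains \emph{no data}, and estimate the whole Taylor series without bias. The estimate is a signed measure, and the heart of the proof is that its negative part is tiny.

Several ingredients come from earlier work. Random tilts originate in objective perturbation \cite{CMS}. Their use for stationarity, along with a change of variables and an expansion of the Jacobian determinant, is due to \cite{ADS2}. Our estimate of the series is an operator version of the Poisson estimator \cite{BPRF}, and it resembles the mixed characteristic polynomial of \cite{MSS}. Asi et al.\ \cite{Asi} construct estimates of a proximal point that have nearly the correct mean, whereas we need the correct law. Dimension-free stationarity guarantees for smooth generalized linear models appear in \cite{Arora}.

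\subsection{Sampling Guarantees}\label{sec:sampling}
Let $K_\xi$ be the closed convex hull of all subgradients of $f_\xi$, and let $Z\sim\sN(0,I)$. We make the following three assumptions.
\begin{enumerate}
\item[(A1)] We can draw i.i.d.\ samples $\xi_1,\xi_2,\ldots$, and $\xi_i$ reveals the convex function $f_i:=f_{\xi_i}$. For each $x$, the map $\xi\mapsto f_\xi(x)$ is integrable.
\item[(A2)] There is a real $L>0$ such that $\|s\|\le L$ for all $\xi$ and all $s\in K_\xi$.
\item[(A3)] There is a real $W\ge L$ such that $\EE_Z\sup_{s\in K_\xi}|\ip sZ|\le W$ for all $\xi$.
\end{enumerate}
We write $p_\Gamma$ for the density of $\sN(0,\Gamma)$, and $\tv$ for the largest discrepancy between two laws on a Borel set. For a signed measure $\nu$, we write $\nu^+$ for its positive part, $\|\nu\|$ for the total mass of $|\nu|$, and $\ip\psi\nu$ for $\int\psi\,d\nu$. The letters $c,c_0,c_1,\ldots$ denote positive absolute constants.

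Assumption (A3) enters through Talagrand's comparison inequality; see \cite[Corollary~8.6.3 and Exercise~8.6.5]{Vershynin}.

\begin{thm}\label{thm:talagrand}
Let $z$ be a random vector with $\EE e^{\ip zw}\le 2e^{\|w\|^2/2}$ for all $w\in\R^d$. Then for every $\xi$ and every $t\ge1$,
$$\PP\Big(\sup_{s\in K_\xi}|\ip sz|>c_1(W+L\sqrt t)\Big)\le 2e^{-t}.$$
\end{thm}

Fix a matrix $\Gamma\succ0$. For a proper closed strongly convex function $h$, define
$$\pi(h):=\textrm{the law of the minimizer of } h-\ip V\cdot,\qquad V\sim\sN(0,\Gamma).$$
If $h$ is finite and smooth, then $\nabla h$ is a diffeomorphism of $\R^d$, and $\pi(h)$ has the density
\begin{equation}\label{eqn:density}
p_\Gamma(\nabla h(x))\det\nabla^2h(x).
\end{equation}
Given an integer $n\ge1$, we set
$$h_0:=\iota_\cX+\tfrac n{2\lambda}\|\cdot-x_0\|^2.$$
Then $\pi(h_0+ng)$ is the law of $\prox_{\lambda\varphi}(x_0+\lambda V/n)$. This is the law we wish to sample.

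All computations will be done on smooth approximations. For $\eta>0$, let $f^\eta$ be the convolution of $f$ with a smooth radial probability density supported in the ball of radius $\eta$. The functions $f^\eta_\xi$ are smooth and convex, have gradients in $K_\xi$, and have Hessians bounded uniformly in $\xi$ and $x$. Moreover $|f^\eta_\xi-f_\xi|\le L\eta$ and $g^\eta=\EE f_\xi^\eta$. Define $h_0^\eta$ by replacing $\iota_\cX$ with $(\eta^{-1}\dist_\cX^2)^\eta$. This penalty is at least $\eta^{-1}\dist^2_\cX$ everywhere and at most $\eta$ on $\cX$. Hence for fixed $V$ and weights $\theta_i\ge0$, the minimizers of $h_0^\eta+\sum_i\theta_if_i^\eta-\ip V\cdot$ stay bounded as $\eta\to0$, and each cluster point minimizes the limiting function. It follows that
\begin{equation}\label{eqn:weak}
\pi\Big(h_0^\eta+\sum_i\theta_if_i^\eta\Big)\to\pi\Big(h_0+\sum_i\theta_if_i\Big)\quad\textrm{weakly}.
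\end{equation}
The same argument applies to any convex Lipschitz functions $f_i$, and in particular to $g$.

\begin{lem}[Analytic dependence on the losses]\label{lem:analytic}
Let $f_1,\ldots,f_m$ be convex and $L$-Lipschitz. Suppose either that $h=h_0$, or that $h$ is strongly convex and $h,f_1,\ldots,f_m$ are smooth. Then for every bounded continuous $\psi$, the function
$$\Psi(\theta):=\Big\langle\psi,\pi\Big(h+\sum_{i=1}^m\theta_if_i\Big)\Big\rangle,\qquad\theta\in\R^m_+,$$
has a unique entire extension to $\mathbb{C}^m$. On the polydisc $\max_i|\theta_i|\le R$, it is bounded by $C\|\psi\|_\infty$, where $C$ depends only on $\Gamma$ and $mLR$. When $h=h_0$, the extensions for the smoothed data converge to $\Psi$ as $\eta\to0$, together with all derivatives.
\end{lem}
\begin{proof}
Uniqueness holds because an entire function that vanishes on $\R^m_+$ is zero. In the smooth case, \eqref{eqn:density} gives
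\begin{equation}\label{eqn:integral}
\Psi(\theta)=\int\psi\cdot p_\Gamma\Big(\nabla h+\sum_i\theta_i\nabla f_i\Big)\det\Big(\nabla^2h+\sum_i\theta_i\nabla^2f_i\Big)\,dx,
\end{equation}
and the integrand is entire in $\theta$. Write each Hessian as a sum of positive semidefinite matrices of rank one. The Cauchy--Binet formula then shows that the determinant is a polynomial in $\theta$ with nonnegative coefficients. On the polydisc, its modulus is therefore at most $\det\nabla^2h_R$, where $h_R:=h+R\sum_if_i$.

There is a constant $C$ such that $|p_\Gamma(y+w)|\le Cp_{2\Gamma}(y)$ for all real $y$ and all complex $w$ with $\|w\|\le 2mLR$. Thus the integrand is dominated by $C\|\psi\|_\infty\,p_{2\Gamma}(\nabla h_R)\det\nabla^2h_R$, which integrates to $C\|\psi\|_\infty$. This proves the smooth case and justifies differentiation under the integral sign.

When $h=h_0$, the extensions for the smoothed data are locally bounded uniformly in $\eta$, and they converge on $\R^m_+$ by \eqref{eqn:weak}. By Montel's theorem and uniqueness, they converge locally uniformly on $\mathbb C^m$. The remaining claims follow.
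\end{proof}

By Cauchy's estimates and the Riesz representation theorem, there is a finite signed measure $\nu(h;f_1,\ldots,f_m)$ satisfying
\begin{equation}\label{eqn:nu}
\ip\psi{\nu(h;f_1,\ldots,f_m)}=\prod_{i=1}^m\Big(1+\frac{\partial}{\partial\theta_i}\Big)\Psi(\theta)\Big|_{\theta=0}\qquad\textrm{for all }\psi\in C_c(\R^d).
\end{equation}
When $h=h_0$, this measure is supported on $\cX$. It depends measurably on the samples, since \eqref{eqn:nu} is a limit of difference quotients. We would like to treat it as a probability distribution. To say when this is legitimate, fix a matrix $\Lambda\succeq0$ and call $(f_1,\ldots,f_j)$ \emph{admissible} if
$$j\le 2n\qquad\textrm{and}\qquad\sum_{i=1}^js_is_i^\top\preceq\Lambda\quad\textrm{for all choices of }s_i\in K_{\xi_i}.$$
The sampler is recorded in Algorithm~\ref{alg:sampler}. It uses at most $2n$ samples.
\smallskip

\begin{algorithm}[H]
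\KwData{Center $x_0\in\R^d$, parameter $\lambda>0$, integer $n\ge1$, matrices $\Lambda\succeq0$ and $\Gamma\succ0$.}
Draw $N\sim{\rm Poisson}(n)$. If $N>2n$, return $0$.

Sample $f_1,\ldots,f_N$. If this tuple is not admissible, return $0$.

Set $\nu=\nu(h_0;f_1,\ldots,f_N)$.

{\bf Return:} $\bar x$ drawn from $\nu^+/\max\{1,\|\nu^+\|\}$, with any missing mass placed at $0$.
\caption{Proximal point sampler ${\rm PPS}(x_0,\lambda,n,\Lambda,\Gamma)$}
\label{alg:sampler}
\end{algorithm}
\smallskip

The next lemma is the key estimate. Its proof bounds the negative mass of $\nu$ by a small multiple of the largest value that $\|\nu\|$ takes over all linear tilts of $h$. Since the signed mass is always one, this bound closes on itself.

\begin{lem}[Near positivity]\label{lem:positive}
Suppose $L=1$. Let $h$ be smooth and strongly convex, and let $f_1,\ldots,f_m$ be smooth convex functions with $\nabla f_i(x)\in K_{\xi_i}$ for all $x$. Fix $t\ge1$ with $24me^{-t}\le1$, and set $\gamma:=c_2(W^2+t)$, where $c_2:=\max\{16,128c_1^2\}$. If
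$$\Gamma\succeq4t\sum_{i=1}^ms_is_i^\top+\gamma I\qquad\textrm{for all choices of }s_i\in K_{\xi_i},$$
then $\|\nu(h;f_1,\ldots,f_m)\|\le1+24me^{-t}$.
\end{lem}
\begin{proof}
Set $b:=4t$ and let $\kappa$ be the density of $\sN(0,b)$ on the real line. Define
$$s_i:=\nabla f_i(x)\qquad\textrm{and}\qquad Q:=\Gamma-b\sum_is_is_i^\top\succeq\gamma I,$$
both of which depend on $x$. For $B\subseteq\{1,\ldots,m\}$, let $D_B(x)\ge0$ be the coefficient of $\prod_{i\in B}\theta_i$ in the determinant in \eqref{eqn:integral}.

\emph{Step 1: a representation of $\nu$.} Since covariances add under convolution, for every $y\in\R^d$ we have
$$p_\Gamma\Big(y+\sum_i\theta_is_i\Big)=\int_{\R^m}p_Q\Big(y+\sum_iu_is_i\Big)\prod_i\kappa(u_i-\theta_i)\,du.$$
Differentiating in $\theta_i$ at zero multiplies the integrand by $u_i/b$. With this in mind, let $\omega_y$ be the signed measure on triples $(B,x,u)$ with density
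$$D_B(x)\,p_Q\Big(\nabla h(x)+y+\sum_iu_is_i\Big)\prod_{i=1}^m\kappa(u_i)\prod_{i\notin B}\Big(1+\frac{u_i}b\Big).$$
The product rule, applied to \eqref{eqn:integral}, shows that summing over $B$ and integrating over $u$ gives the density of $\nu(h+\ip y\cdot;f_1,\ldots,f_m)$. It therefore suffices to bound
$$\cN:=\sup_{y\in\R^d}\|\omega_y\|.$$

We first check that $\cN$ is finite. The function $(1+|u_i|/b)\kappa(u_i)$ is at most a constant times the density of $\sN(0,2b)$. After this replacement, the integral over $u$ is a Gaussian density with covariance between $\Gamma$ and $2\Gamma$, evaluated at $\nabla h+y$. It is at most a multiple of $p_{3\Gamma}(\nabla h+y+\sum_is_i)$, with a constant independent of $x$ and $y$. Also $\sum_BD_B\le\det\nabla^2(h+\sum_if_i)$. Hence $\cN<\infty$ by \eqref{eqn:density}. Finally, the choice $\psi\equiv1$ in \eqref{eqn:integral} gives $\Psi\equiv1$, so every $\omega_y$ has signed mass one.

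\emph{Step 2: varying the tilt.} Fix $y$ and define $z:=Q^{-1}(\nabla h(x)+y+\sum_iu_is_i)$. Replacing $y$ by $y-w$ multiplies the density of $\omega_y$ by $\exp(\ip zw-\frac12\ip{Q^{-1}w}w)$. Consequently,
$$\int e^{\ip zw}\,d|\omega_y|\le\cN e^{\|w\|^2/(2\gamma)}\qquad\textrm{for all }w\in\R^d.$$
Complete $|\omega_y|/\cN$ to a probability measure by adding an atom on which $z=0$. Under this measure, $\sqrt\gamma\,z$ satisfies the hypothesis of Theorem~\ref{thm:talagrand}. The choice of $\gamma$ ensures $c_1(W+\sqrt t)\le\sqrt\gamma/8$, and therefore
\begin{equation}\label{eqn:ztail}
|\omega_y|\big(\ip z{s_i}>\tfrac18\big)\le2e^{-t}\cN\qquad\textrm{for each }i.
\end{equation}

\emph{Step 3: varying $u_i$.} Fix $B$, $x$, an index $i\notin B$, and all coordinates of $u$ other than $u_i$. As a function of $a=u_i$, the density of $\omega_y$ is a constant multiple of $(1+a/b)G(a)$, where $G$ is the product of $\kappa(a)$ and the factor $p_Q(\cdots)$. Suppose that $a<-b$ and that the corresponding $z$ satisfies $\ip z{s_i}\le\frac18$. For any $a'\in[-1,0]$ we have $0\le a'-a\le|a|$. Using $\gamma\ge4b$, we obtain
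\begin{align*}
\log\frac{G(a')}{G(a)}&=\frac{a^2-a'^2}{2b}-(a'-a)\ip z{s_i}-\frac{(a'-a)^2}2\ip{Q^{-1}s_i}{s_i}\\
&\ge\frac{a^2-1}{2b}-\frac{a^2}{8b}-\frac{a^2}{8b}\;\ge\;\frac{a^2}{4b}-\frac18.
\end{align*}
Thus the integral of $|1+a/b|\,G(a)$ over all such $a$ is at most
$$e^{1/8}\min_{[-1,0]}G\cdot\int_b^\infty\frac ab\,e^{-a^2/(4b)}\,da=2e^{1/8}e^{-t}\min_{[-1,0]}G\le4e^{-t}\int_{-1}^0\Big(1+\frac{a'}b\Big)G(a')\,da'.$$
Integrating over the remaining variables yields
\begin{equation}\label{eqn:utail}
|\omega_y|\big(i\notin B,~u_i<-b,~\ip z{s_i}\le\tfrac18\big)\le4e^{-t}\cN.
\end{equation}

\emph{Step 4: conclusion.} The density of $\omega_y$ can be negative only if $u_i<-b$ for some $i\notin B$. By \eqref{eqn:ztail} and \eqref{eqn:utail}, the negative mass is at most $6me^{-t}\cN$. Hence $\|\omega_y\|\le1+12me^{-t}\cN$. Taking the supremum over $y$ and rearranging completes the proof.
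\end{proof}

We now average over the samples. Formally, each factor $1+\partial/\partial\theta_i$ has mean $1+\partial_g$, where $\partial_g$ is differentiation in the direction $g$. A Poisson number of such factors has mean $\exp(n\partial_g)$, and this operator adds $ng$ to the objective. A stopping argument makes the computation rigorous and avoids the tuples on which $\|\nu\|$ is not controlled. Set $c_0:=c_2+4$.

\begin{thm}[Sampling the proximal point]\label{thm:sampling}
Assume (A1)--(A3). Fix $t\ge\log(72n)$ and suppose
$$\Gamma\succeq4t\Lambda+c_0(W^2+tL^2)I.$$
Let $v\sim\sN(0,\Gamma/n^2)$. Then the point $\bar x\in\cX$ returned by Algorithm~\ref{alg:sampler} satisfies
$$\tv\big(\bar x,\ \prox_{\lambda\varphi}(x_0+\lambda v)\big)\le72ne^{-t}+2\,\PP\big((f_1,\ldots,f_N)\textrm{ is not admissible}\big).$$
\end{thm}
\begin{proof}
Dividing all functions by $L$, and $\Lambda,\Gamma$ by $L^2$, we may assume $L=1$. Put $\beta:=72ne^{-t}\le1$. Let $\tau\le2n+1$ be the first index $j$ for which $(f_1,\ldots,f_j)$ is not admissible. The tuple $(f_1,\ldots,f_N)$ is admissible exactly when $N<\tau$.

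Fix $\psi\in C_c(\R^d)$ with $0\le\psi\le1$, and fix $\eta>0$. For $\alpha\in[0,n]$, define
$$Y_j(\alpha):=\big\langle\psi,\ \nu\big(h_0^\eta+(n-\alpha)g^\eta;f^\eta_1,\ldots,f^\eta_j\big)\big\rangle.$$
Lemma~\ref{lem:analytic}, applied to $f_1^\eta,\ldots,f^\eta_j,g^\eta$, shows that $Y_j$ is smooth in $\alpha$, and that $Y_j$ and its derivatives have deterministic bounds. If $j\le\tau$, then $\sum_{i\le j}s_is_i^\top\preceq\Lambda+I$ for all $s_i\in K_{\xi_i}$. Lemma~\ref{lem:positive} therefore gives
\begin{equation}\label{eqn:Ybound}
|Y_j(\alpha)|\le1+\beta\le2\qquad\textrm{whenever }j\le\tau.
\end{equation}

The derivative of the integrand in \eqref{eqn:integral} with respect to $\theta_{j+1}$, at $\theta_{j+1}=0$, is linear in the gradient and Hessian of the $(j+1)$-st function. These have means $\nabla g^\eta$ and $\nabla^2g^\eta$. Averaging over $\xi_{j+1}$ thus turns this derivative into the derivative in the direction $g^\eta$, which is $-\partial/\partial\alpha$. In other words,
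\begin{equation}\label{eqn:mart}
\EE\big[Y_{j+1}(\alpha)\mid\xi_1,\ldots,\xi_j\big]=Y_j(\alpha)-Y_j'(\alpha).
\end{equation}
Now define
$$m_j(\alpha):=\EE\big[Y_j(\alpha)1_{j<\tau}\big],\qquad q_j(\alpha):=e^{-\alpha}\frac{\alpha^j}{j!},\qquad F:=\sum_{j=0}^{2n}q_jm_j.$$
We have $m_{2n+1}=0$ and $q_j'=q_{j-1}-q_j$, where $q_{-1}=0$. Together with \eqref{eqn:mart}, this yields
$$F'=\sum_{j=0}^{2n}q_j\,(m_j'+m_{j+1}-m_j)=-\sum_{j=0}^{2n}q_j\,\EE\big[Y_{j+1}1_{\tau=j+1}\big].$$
Since $\int_0^nq_j=\PP(N\ge j+1)$, the bound \eqref{eqn:Ybound} implies $|F(n)-F(0)|\le2\,\PP(N\ge\tau)$.

Observe that $F(0)=\ip\psi{\pi(h_0^\eta+ng^\eta)}$ and $F(n)=\EE[Y_N(n)1_{N<\tau}]$. The index $\tau$ does not depend on $\eta$. Letting $\eta\to0$, and using Lemma~\ref{lem:analytic} and bounded convergence, we conclude that the measure $\nu$ in Algorithm~\ref{alg:sampler} satisfies
$$\EE\big[\ip\psi\nu1_{N<\tau}\big]\ge\ip\psi{\pi(h_0+ng)}-2\,\PP(N\ge\tau).$$
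The bound of Lemma~\ref{lem:positive} also passes to the limit, so $\|\nu\|\le1+\beta$ when $N<\tau$. Therefore
$$\EE\psi(\bar x)+\beta\ge(1+\beta)\EE\psi(\bar x)\ge\EE\big[\ip\psi{\nu^+}1_{N<\tau}\big]\ge\ip\psi{\pi(h_0+ng)}-2\,\PP(N\ge\tau).$$
Taking the supremum over $\psi$ completes the proof.
\end{proof}

\begin{cor}\label{cor:iso}
Assume (A1)--(A3), and fix $\sigma\in(0,L]$ and $\delta\in(0,\frac12]$. For any $\cX$, $x_0$, and $\lambda$, the law \eqref{eqn:target} can be sampled to within total variation $\delta$ using
$$O\left(\frac{L^2}{\sigma^2}\log\frac W{\sigma\delta}+\frac W\sigma\right)\quad\textrm{samples}.$$
\end{cor}
\begin{proof}
Take $\Lambda=2nL^2I$, $\Gamma=n^2\sigma^2I$, and $t=\log(144n/\delta)$. Admissibility then fails only if $N>2n$, which has probability at most $e^{-n/3}$. If $n$ is a sufficiently large constant times the stated expression, then $2e^{-n/3}\le\delta/2$ and $n^2\sigma^2\ge8tnL^2+c_0(W^2+tL^2)$. Apply Theorem~\ref{thm:sampling}.
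\end{proof}

Suppose that $\cX$ has diameter at most $D$ and contains $x_0$. By \eqref{eqn:incl}, $\varphi$ has a subgradient at the point \eqref{eqn:target} that lies within $D/\lambda$ of the Gaussian vector $v$. Increasing $\lambda$ costs no samples, so Corollary~\ref{cor:iso} controls subgradients in every norm. For instance, for arbitrary $L$-Lipschitz convex losses, $\widetilde O(L^2/\varepsilon^2+L\sqrt d/\varepsilon)$ samples yield a subgradient with $\ell_\infty$-norm at most $\varepsilon$, with high probability.

Both terms in Corollary~\ref{cor:iso} are necessary.

\begin{thm}[Lower bound for sampling]\label{thm:lower}
Fix $W\ge L\ge2\sigma>0$. Suppose a procedure uses at most $n$ samples, and approximates the law \eqref{eqn:target} to within total variation $\frac14$ on every problem satisfying (A1)--(A3) with $\cX=\R^d$, $x_0=0$, and $\lambda=1$. Then $n\ge c\,(L^2/\sigma^2+W/\sigma)$.
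\end{thm}
\begin{proof}
First let $d=1$ and $f_\xi(x)=\xi x$, where $\xi\in\{-L,L\}$ has mean $\sigma$ or $-\sigma$. The two target laws are $\sN(\mp\sigma,\sigma^2)$, and their distance exceeds $\frac23$. The two output laws are then at distance at least $\frac16$. The Kullback--Leibler divergence between the two laws of $\xi$ is $O(\sigma^2/L^2)$, so Pinsker's inequality gives $n\ge cL^2/\sigma^2$.

Next set $d:=\lfloor W^2/L^2\rfloor$, $a:=L/\sqrt d$, and $\mu:=ad/(10\sigma)$, and note that $\mu\ge W/(20\sigma)$. If $a>\sigma$ or $\mu<16$, then $W/\sigma=O(L^2/\sigma^2)$ and we are done. Otherwise it suffices to show $n\ge\mu/2$. Draw $k:=4d^2$ independent uniform points $z_1,\ldots,z_k\in[0,\sigma]^d$. Let $\xi$ be uniform on $\{1,\ldots,k\}$, and let $f_\xi(x)=a\|x-z_\xi\|_1$. Assumptions (A1)--(A3) hold. For $x\in\R^d$, let $J(x)$ be the number of indices $i$ such that $x_j=z_{ij}$ for some $j$. The points $z_i$ that were not sampled are independent of the output and have atomless coordinates. Hence the output satisfies $J\le n$ almost surely.

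Now condition on $z_1,\ldots,z_k$, and let $\hat x=\prox_{g}(v)$ be the target. Its coordinates are independent. The equality $\hat x_j=z_{ij}$ holds exactly when $v_j$ lies in a certain interval of length $2a/k$ contained in $[-\sigma,2\sigma]$. On this range the density of $v_j$ is between $\frac1{20\sigma}$ and $\frac1{2\sigma}$, and so
$$\frac a{10k\sigma}\le\PP(\hat x_j=z_{ij})\le\frac1k.$$
The number of coordinates $j$ with $\hat x_j\in\{z_{1j},\ldots,z_{kj}\}$ is thus a sum of independent Bernoulli variables with mean at least $\mu\ge 16$. By Chebyshev's inequality, it is at least $\mu/2$ with probability at least $\frac34$. The probability that two coordinates match the same $z_i$ is at most $d^2/k=\frac14$. Hence $\PP(J(\hat x)\ge\mu/2)\ge\frac12$, which forces $n\ge\mu/2$.
\end{proof}

\subsection{Convergence Guarantees}\label{sec:convergence}
We turn to small subgradients in the Euclidean norm. An isotropic tilt has norm about $\sigma\sqrt d$, so a further idea is needed to remove the dimension. In the unconstrained case, the proximal term absorbs the part of the tilt that no subgradient can match. This observation already yields a dimension-free guarantee for the tilted empirical minimizer of \cite{ADS2}, run with a large Gaussian tilt. We need one elementary lemma.

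\begin{lem}[Adding one loss]\label{lem:stable}
Let $\Gamma=\gamma I$. Let $h$ be smooth and strongly convex, and let $f$ be smooth and convex with gradients in some $K_\xi$. Then $\tv(\pi(h),\pi(h+f))\le W/\sqrt\gamma$.
\end{lem}
\begin{proof}
Let $\varrho_\theta$ be the density \eqref{eqn:density} of $\pi(h+\theta f)$. The determinant is nondecreasing in $\theta$, and hence
$$-\partial_\theta\varrho_\theta\le\gamma^{-1}\big|\ip{\nabla h+\theta\nabla f}{\nabla f}\big|\,\varrho_\theta.$$
Under $\varrho_\theta$, the vector $\nabla h+\theta\nabla f$ has law $\sN(0,\gamma I)$. By (A3), the right side integrates to at most $W/\sqrt\gamma$. Integrating over $\theta\in[0,1]$ gives $\int(\varrho_0-\varrho_1)^+\le W/\sqrt\gamma$.
\end{proof}

\begin{thm}[Convergence under bounded width]\label{thm:width}
Assume (A1)--(A3), $\cX=\R^d$, and $g(0)-\inf g\le\Delta$ for some $\Delta>0$. Fix $\varepsilon\in(0,L]$ and set $\sigma=\varepsilon^2/(12W)$ and $\lambda=12\Delta/\varepsilon^2$. Let $g_n:=\frac1n\sum_{i=1}^nf_i$ and $v\sim\sN(0,\sigma^2I)$. Then the point $\bar x=\prox_{\lambda g_n}(\lambda v)$ satisfies
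$$\EE\,\dist(0;\partial g(\bar x))\le\varepsilon\qquad\textrm{whenever}\qquad n\ge\frac{96\,LW^2}{\varepsilon^3}.$$
\end{thm}
\begin{proof}
Suppose first that the losses have been smoothed. The vector $w:=\nabla g_n(\bar x)$ equals $v-\bar x/\lambda$, and so convexity gives
$$\|w\|^2=\ip wv-\lambda^{-1}\ip w{\bar x}\le\ip wv+\lambda^{-1}\big(g_n(0)-g_n(\bar x)\big).$$
By (A3), we have $\EE\ip wv\le\sigma W$. Let $\bar x^{(i)}$ be the output when $\xi_i$ is replaced by an independent copy. It has the law of $\bar x$ and is independent of $\xi_i$. Strong convexity gives $\|\bar x-\bar x^{(i)}\|\le2\lambda L/n$. As in \cite{BE}, it follows that $\EE g_n(\bar x)\ge\EE g(\bar x)-2\lambda L^2/n$. Thus
$$\EE\|w\|^2\le\sigma W+\Delta/\lambda+2L^2/n.$$

Let $u(x)$ be the unit vector in the direction $\nabla g(x)$, with $u(x)=0$ if the gradient vanishes. Condition on all the samples and apply Lemma~\ref{lem:stable} twice, with $\gamma=n^2\sigma^2$ and $h=\frac n{2\lambda}\|\cdot\|^2+\sum_{j\ne i}f_j$. The conditional laws of $\bar x$ and $\bar x^{(i)}$ are then within total variation $2W/(n\sigma)$. Since $\ip u{\nabla f_i}$ takes values in $[-L,L]$, we deduce
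$$\EE\|\nabla g(\bar x)\|=\EE\ip{u(\bar x^{(i)})}{\nabla f_i(\bar x^{(i)})}\le\EE\ip{u(\bar x)}{\nabla f_i(\bar x)}+\frac{4LW}{n\sigma}.$$
Averaging over $i$ yields
\begin{equation}\label{eqn:widthbound}
\EE\,\dist(0;\partial g(\bar x))\le\sqrt{\sigma W+\frac\Delta\lambda+\frac{2L^2}n}+\frac{4LW}{n\sigma}.
\end{equation}

For general losses, apply this bound to $f_\xi^\eta$, with $\Delta+2L\eta$ in place of $\Delta$. As $\eta\to0$, the outputs $\bar x^\eta$ converge to $\bar x$, and every cluster point of the bounded family $\nabla g^\eta(\bar x^\eta)$ lies in $\partial g(\bar x)$. Fatou's lemma then gives \eqref{eqn:widthbound} in general. For the stated parameters, each of its two terms is at most $\varepsilon/2$.
\end{proof}

The last term in \eqref{eqn:widthbound} is the price of passing from the empirical objective to the population, and Algorithm~\ref{alg:sampler} does not pay it. We can therefore reach the rate $\varepsilon^{-2}$, provided the tilt can be shaped to match the losses. The following assumption makes that possible.
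\begin{enumerate}
\item[(A4)] Each sample also reveals a matrix $A_\xi$, depending measurably on $\xi$, such that $\|A_\xi\|_F\le M$ and $|f_\xi(x)-f_\xi(y)|\le\|A_\xi(x-y)\|$ for all $x,y\in\R^d$.
\end{enumerate}
Under (A4), every $s\in K_\xi$ satisfies $|\ip su|\le\|A_\xi u\|$ for all $u$, that is, $ss^\top\preceq A_\xi^\top A_\xi$. Hence (A2) and (A3) hold with $L=W=M$. We set $\Sigma:=\EE[A_\xi^\top A_\xi]$, and estimate this matrix with a standard dimension-free form of the matrix Chernoff bound.

\begin{lem}[Estimating the covariance]\label{lem:chernoff}
Suppose $M=1$ and let $S_m:=\sum_{i=1}^mA_{\xi_i}^\top A_{\xi_i}$. For $t\ge2$, each of the inequalities
$$\tfrac m2\Sigma\preceq S_m+tI\qquad\textrm{and}\qquad S_m\preceq2m\Sigma+tI$$
holds with probability at least $1-2me^{-t}$.
\end{lem}
\begin{proof}
Independent symmetric random matrices satisfy $\EE\tr\exp(\sum_iX_i)\le\tr\exp(\sum_i\log\EE e^{X_i})$; see \cite[Lemma~3.4]{Tropp}. For $0\preceq X\preceq I$ we have $e^{-X}\preceq I-X/2$ and $e^X\preceq I+2X$. Also $\log H\preceq H-I$ for $H\succ0$. It follows that $\EE\tr e^Y\le d$ for both $Y=\frac m2\Sigma-S_m$ and $Y=S_m-2m\Sigma$. In both cases $-\EE\tr Y\le m$, and hence $\EE\tr(e^Y-I-Y)\le m$. The function $y\mapsto e^y-1-y$ is nonnegative, and is at least $e^t/2$ for $y\ge t$. Markov's inequality completes the proof.
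\end{proof}

We call $\cX$ \emph{round} if it is $\R^d$ or a ball of positive radius centered at the origin. In that case we may discard the directions in which the losses barely vary. The full procedure is recorded in Algorithm~\ref{alg:stationary}. It uses at most $3n$ samples.
\smallskip

\begin{algorithm}[H]
\KwData{Integer $n\ge1$, bound $M>0$, bound $D>0$ on the norm of a minimizer.}
Set $t=\log(100n^2)$ and $\lambda=D\sqrt n/M$.

Draw $n$ pilot samples and form $S=\sum_iA_{\xi_i}^\top A_{\xi_i}$.

If $\cX$ is round, let $E$ be the span of the eigenvectors of $S$ with eigenvalues above $tM^2$. Otherwise let $E=\R^d$. If $E=\{0\}$, return $0$.

On the subspace $E$, set $\Lambda=8S+9tM^2I$ and $\Gamma=4t\Lambda+c_0(1+t)M^2I$.

{\bf Return:} $\bar x={\rm PPS}(0,\lambda,n,\Lambda,\Gamma)$, run with fresh samples on the restriction of \eqref{eqn:problem} to $E$.
\caption{Finding a small subgradient}
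\label{alg:stationary}
\end{algorithm}
\smallskip

We can now prove the main stationarity guarantee.

\begin{thm}[Convergence at the nearly optimal rate]\label{thm:main}
Assume (A1) and (A4), and suppose that $\varphi$ has a minimizer of norm at most $D$. If $\cX$ is round, then Algorithm~\ref{alg:stationary} returns a point $\bar x\in\cX$ satisfying
$$\EE\,\dist(0;\partial\varphi(\bar x))\le cM\sqrt{\frac{\log2n}n}.$$
Consequently, for $\varepsilon\le M/8$, it suffices to draw
$$O\left(\frac{M^2}{\varepsilon^2}\log\frac M\varepsilon\right)$$
samples to ensure $\EE\,\dist(0;\partial\varphi(\bar x))\le\varepsilon$, while every procedure needs $\Omega(M^2/\varepsilon^2)$ samples in the worst case. For an arbitrary $\cX$, the first estimate holds with the additional term $cM\sqrt d\,\log(2n)/n$.
\end{thm}
\begin{proof}
By scaling, we may assume $M=1$. Condition on the pilot sample, and suppose that it satisfies
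\begin{equation}\label{eqn:pilot}
\tfrac n2\Sigma\preceq S+tI.
\end{equation}
Let $\varphi_E$ be the restriction of $\varphi$ to $E$. We first study the ideal point $\hat x:=\prox_{\lambda\varphi_E}(\lambda v)$, where $v\sim\sN(0,\Gamma/n^2)$ in $E$. When $E=\{0\}$, we read this as $v=\hat x=\bar x=0$.

By \eqref{eqn:incl}, the vector $w:=v-\hat x/\lambda$ lies in $\partial\varphi_E(\hat x)$. We claim that there is a vector $w'\perp E$ with
$$\zeta:=w+w'\in\partial\varphi(\hat x)\qquad\textrm{and}\qquad\|w'\|\le2\sqrt{t/n}.$$
This is trivial if $E=\R^d$, so let $\cX$ be round. The normal cone to $\cX\cap E$ within $E$ at $\hat x$ then equals the normal cone to $\cX$ at $\hat x$. By the sum and chain rules, $w$ is a vector in this cone plus the projection onto $E$ of some $s\in\partial g(\hat x)$. Let $w'$ be the projection of $s$ onto $E^\perp$. For each unit vector $u\perp E$, inequality \eqref{eqn:pilot} and the definition of $E$ give
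$$\ip su\le g(\hat x+u)-g(\hat x)\le\EE\|A_\xi u\|\le\sqrt{\ip{\Sigma u}u}\le2\sqrt{t/n},$$
which proves the claim.

Let $x^*$ be a minimizer of $\varphi$ with $\|x^*\|\le D$. Monotonicity of $\partial\varphi$ yields $\ip w{\hat x}=\ip\zeta{\hat x}\ge\ip\zeta{x^*}\ge-D\|\zeta\|$. Therefore
$$\|\zeta\|^2=\ip wv-\lambda^{-1}\ip w{\hat x}+\|w'\|^2\le\|\zeta\|\big(\|v\|+D/\lambda+\|w'\|\big).$$
Since $\tr S\le n$, we have $\tr\Gamma\le32tn+(36+2c_0)t^2\dim E$. We conclude
\begin{equation}\label{eqn:ideal}
\EE_v\,\dist(0;\partial\varphi(\hat x))\le\frac{\sqrt{\tr\Gamma}}n+\frac1{\sqrt n}+2\sqrt{\frac tn}\le c\left(\sqrt{\frac tn}+\frac{t\sqrt{\dim E}}n\right).
\end{equation}
If $\cX$ is round, then $\dim E\le n/t$, and the second term in parentheses is at most the first.

We now transfer this bound to $\bar x$. By Lemma~\ref{lem:chernoff} and \eqref{eqn:pilot}, with probability at least $1-4ne^{-t}$ the first $2n$ fresh samples satisfy
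$$\sum_{i=1}^{2n}A_{\xi_i}^\top A_{\xi_i}\preceq4n\Sigma+tI\preceq8S+9tI.$$
On this event, the restricted losses form an admissible tuple whenever $N\le2n$. Theorem~\ref{thm:sampling} thus gives $\tv(\bar x,\hat x)\le80ne^{-t}+2e^{-n/3}$. The function $\dist(0;\partial\varphi(\cdot))$ is lower semicontinuous and is at most one on $\cX$, and \eqref{eqn:pilot} fails with probability at most $2ne^{-t}$. Passing from $\hat x$ to $\bar x$ and averaging over the pilot sample therefore adds at most $82ne^{-t}+2e^{-n/3}=O(1/n)$ to \eqref{eqn:ideal}. The upper bounds follow.

For the lower bound, take $\cX=[-1,1]$ and $f_\xi(x)=\xi x$, where $\xi\in\{-1,1\}$ has mean $4\varepsilon$ or $-4\varepsilon$. Then $\dist(0;\partial\varphi(x))\ge4\varepsilon$ everywhere except at the minimizing endpoint. A successful procedure thus identifies the sign of the mean with probability at least $\frac34$. By Pinsker's inequality, this requires $\Omega(\varepsilon^{-2})$ samples.
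\end{proof}

Three questions remain open. We do not know whether the rate $\widetilde O(\varepsilon^{-2})$ holds under (A1)--(A3) alone, whether the Euclidean guarantees can be made dimension-free for every constraint set, or whether the sampler has an efficient implementation.

\begin{thebibliography}{99}
\setlength{\itemsep}{-1pt}

\bibitem{AZ} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem{ADS1} F.~Areces, J.~Duchi, and M.~Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026.

\bibitem{ADS2} F.~Areces, J.~Duchi, and M.~Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

\bibitem{Arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. In \emph{ICML}, 2023.

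\bibitem{Asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Stochastic bias-reduced gradient methods. In \emph{NeurIPS}, 2021.

\bibitem{BPRF} A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts, and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. Ser. B}, 68(3):333--382, 2006.

\bibitem{BE} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2:499--526, 2002.

\bibitem{CMS} K.~Chaudhuri, C.~Monteleoni, and A.~D. Sarwate. Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.}, 12:1069--1109, 2011.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.

\bibitem{DD2} D.~Davis and D.~Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. \emph{Math. Oper. Res.}, 47(1):209--231, 2022.

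\bibitem{Foster} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, 2019.

\bibitem{KS} G.~Kornowski and O.~Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346, 2022.

\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182(1):327--350, 2015.

\bibitem{TR} L.~Tian and J.~O. Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. Preprint, 2025.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4):389--434, 2012.

\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

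\end{thebibliography}

\end{document}
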